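# The Exact Settling Time of Gossip on Networked Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip on a sheaf of finite lattices is known to stop at a global section if every agent keeps broadcasting. We determine exactly how long this can take. For any finite network, any complete lattices on its vertices and edges, and any message schedule, the worst case over join-preserving maps and initial states is the supremum of the transit times of walks whose multiplicities are bounded by the lattice heights. For live schedules, we replace finiteness of the lattices by a necessary and sufficient condition for termination. For latency-free broadcasts, we show that on suitable finite lattices no protocol with short messages improves on this worst case by more than the effect of lowering every height by one. We also treat uniformly random gossip and Kripke semantics.

## I. Introduction

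For averaging over a network, the graph Laplacian describes both the equilibria and the speed at which gossip reaches them [1]. For lattice-valued data, the Tarski Laplacian of Ghrist and Riess [2] describes the equilibria. The main theorem of Riess and Ghrist [3] extends this to asynchronous updates: for finite lattices and live firing sequences, the constant solutions of heat flow are the sections of the underlying sheaf. Termination follows from finiteness.

The speed is less well understood. In the synchronous case, the sum of the vertex heights bounds the number of steps, and optimal bounds are asked for in [2, §3.4]. We answer that question on graphs, and for all schedules at once.

1. The worst-case settling time is given by an exact formula in terms of walks. Under a live schedule, termination holds for all restriction maps and initial states precisely when every edge has the descending chain condition on its own lattice or at an endpoint (Theorem 1).
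2. For every firing sequence, the same formula with all heights lowered by one is a lower bound for arbitrary randomized protocols that compute the limit of gossip. This holds on suitable finite lattices, for messages of length polylogarithmic in their size (Theorem 2).
3. Suppose one of $n$ agents, chosen uniformly, fires at each step, and all lattices have the same finite positive height. The worst expected settling time is then within universal constant factors of $n(\ell+\log\nu)$, where $\ell$ is the synchronous worst case and $\nu$ the matching number (Theorem 3).
4. For Kripke frames with a finite state set $S$ on a connected network of diameter $D$, the synchronous worst case is exactly $|S|D$. There is also an exact formula for every schedule (Theorem 4).

*Related work.* Convergence of asynchronous monotone iterations is classical [4]; see [5] for a recent treatment of stale reads. For the Tarski Laplacian, termination is known when all vertex lattices satisfy the descending chain condition [2], [3]; the theory is developed further in [6]. Ghrist, Lopez, North and Riess [7] prove convergence of the synchronous flow under a continuity hypothesis, in the broader setting of quantale-enriched categories. Sheaf diffusion of vector data with bounded delays is studied in [8].

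The closest antecedent of our formula is due to Aracena, Gadouleau, Richard and Salinas [9, Prop. 3]: an update word fixes all increasing Boolean networks if and only if it contains every permutation as a subsequence. We borrow their strategy of reading a subsequence off a slow run and building a slow instance from a subsequence. Here it must respect a given graph, given lattices, and the coupling of the two directions of each edge by residuation. Node listings [10] are a related idea. For arc consistency, Berkholz and Verbitsky [11] bound the propagation depth, sharply up to a factor of about two, in terms of the numbers of variables and values.

Theorem 2 embeds tree pointer jumping [12], [13] in a sheaf of prescribed heights. Its information estimate is a standard round-by-round argument, as in [14]. The interlocking partitions in Theorem 4 are those of Rubinstein's electronic mail game [15].

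*Outline.* Notation (§II) and the problem (§III) come first. The main theorem is proved in §IV, along with the results on other protocols and on random firing. Kripke semantics is treated in §V and particular networks in §VI.

## II. Background

### A. Lattices

All lattices are complete, with order $\preceq$, least element $\bot$ and greatest element $\top$. The *height* of a lattice is the supremum of the number of strict steps in a finite chain. A lattice satisfies the *descending chain condition* (DCC) if it has no infinite strictly decreasing sequence.

A map $f$ is *join-preserving* if it preserves all joins, including the empty one. Its *residual* $f^+(y)=\bigvee\{x: f(x)\preceq y\}$ is order-preserving and satisfies
$$f(x)\preceq y\iff x\preceq f^+(y).\tag{1}$$

### B. Network Sheaves

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and at least one edge. Vertices and edges are both called *cells*.

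**Definition 1.** A *network sheaf* $\mathcal F$ consists of a lattice $\mathcal F(c)$, the *stalk*, for each cell $c$, and a join-preserving *restriction map* $f_{ie}:\mathcal F(i)\to\mathcal F(e)$ for each endpoint $i$ of each edge $e$. A state $\mathbf x\in\prod_{i\in V}\mathcal F(i)$ is a *section* if $f_{ie}(x_i)=f_{je}(x_j)$ for every $e=ij$. This common value is written $x_e$.

We write $h_c$ for the height of $\mathcal F(c)$, and $h=(h_c)$. Joins of sections are sections, so below any state there is a greatest section.

## III. Problem Formulation

A *delivery* $(j,i,s,t)$ consists of an edge $e=ji$, traversed from $j$ to $i$, and integers $0\le s<t$. Its *message* $f_{je}(x_j[s])$ is sent at time $s$ and arrives at time $t$. A *schedule* is any set $\mathcal D$ of deliveries, so messages may be delayed, reordered or lost. *Heat flow* from $\mathbf x[0]$ is
$$x_i[t]=x_i[t-1]\wedge\bigwedge_{(j,i,s,t)\in\mathcal D} f_{ie}^+f_{je}(x_j[s]),\qquad e=ji.\tag{2}$$
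A schedule is *live* if each direction of each edge has deliveries with arbitrarily large $s$.

A *firing sequence* $\tau_0,\tau_1,\ldots\subseteq V$ gives the schedule of all deliveries $(j,i,t,t+1)$ with $j\in\tau_t$. Then (2) is the gossip equation $\mathbf x[t+1]=(\mathrm{id}\wedge L_t)\mathbf x[t]$ of [3]. The case $\tau_t\equiv V$ is *synchronous*.

The *settling time* $T$ is the first time at which $\mathbf x[t]$ is a section, or $\infty$ if there is none. The problem is to find the worst value of $T$ for a given network, stalks and schedule. The answer is expressed by walks.

**Definition 2.** Let $W=(v_0,\dots,v_q)$ be a walk, with edges $e_k=v_{k-1}v_k$. Its *load* at a cell $c$ is the number of $k\in\{1,\dots,q\}$ with $c\in\{v_k,e_k\}$. Thus the load counts arrivals at a vertex and crossings of an edge. The walk is *$h$-admissible* if each cell $c$ has load at most $h_c$. Put $t_0=0$ and
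$$t_k=\min\{t:(v_{k-1},v_k,s,t)\in\mathcal D\text{ for some }s\ge t_{k-1}\},\tag{3}$$
with $\min\emptyset=\infty$. The *transit time* of $W$ is $t_q$.

Let $\Lambda(h)$ be the supremum of the transit times of $h$-admissible walks, and $\ell(h)$ the supremum of their lengths.

## IV. The Settling Time

### A. Effective deliveries

Throughout, $\mathbf x^*$ is the greatest section below $\mathbf x[0]$.

**Lemma 1.** *(i) We have $\mathbf x^*\preceq\mathbf x[t+1]\preceq\mathbf x[t]$. Hence $\mathbf x[t]=\mathbf x^*$ exactly when $t\ge T$.*

*(ii) If a message $m$ arrives over $e$ at time $t$, then $f_{ve}(x_v[r])\preceq m$ for both endpoints $v$ of $e$ and all $r\ge t$.*

*Proof.* The flow decreases by (2). If $x_j^*\preceq x_j[s]$, then $f_{ie}(x_i^*)=f_{je}(x_j^*)\preceq f_{je}(x_j[s])$, so (1) and induction give (i). Statement (ii) holds for the receiver by (1) and (2), and for the sender because its state decreases. ∎

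Call a delivery $(j,i,s,t)$ with message $m$ *effective* if $f_{ie}(x_i[t-1])\not\preceq m$. By (1), $x_i$ changes at time $t$ exactly when an effective delivery arrives there. A list of effective deliveries is *serial* if each is sent no earlier than its predecessor arrives.

**Lemma 2.** *In a serial list, at most $h_v$ deliveries arrive at a vertex $v$, and at most $h_e$ cross an edge $e$. At a cell $c$ with $x_c^*\ne\bot$, the bound improves to $h_c-1$.*

*Proof.* The arrivals at $v$ occur at distinct times, and each strictly lowers $x_v$.

Let $m$ and a later $m'$ be messages of the list on $e$. By Lemma 1(ii), $m'\preceq m$. Just before $m'$ arrives, its receiver has image below $m$ but not below $m'$, so $m'\prec m$. No effective message equals $\top$, which gives the bound for $e$.

Finally, all these chains lie above $x_c^*$. ∎

**Lemma 3.** *An effective delivery arriving at time $t$ is the last member of a serial list that follows a walk of transit time $t$.*

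*Proof.* Induct on $t$. Let the delivery be $(j,i,s,t)$, and let $r\le s$ be least with $x_j[r]=x_j[s]$. If $r=0$, take the empty list and the trivial walk at $j$. Otherwise an effective delivery reaches $j$ at time $r$, and induction supplies a list and a walk of transit time $r$.

Append the given delivery. The longer walk has some transit time $t'\le t$. By (3), a message below $f_{je}(x_j[r])=f_{je}(x_j[s])$ reaches $i$ over $e=ji$ at time $t'$. If $t'<t$, Lemma 1(ii) contradicts effectiveness. So $t'=t$. ∎

### B. Slow sheaves

The next construction makes heat flow follow a chosen walk. It needs only a chain in each stalk.

**Lemma 4.** *Let $W$ be a finite or infinite walk. Suppose each stalk contains a sequence $\top=a_c(0)\succeq a_c(1)\succeq\cdots$, indexed by the positions of $W$, with $a_c(k)\prec a_c(k-1)$ exactly when $c\in\{v_k,e_k\}$. Then there are restriction maps for which, under every schedule, the flow from $\top$ has $T\ge t_k$ for all $k$.*

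*Proof.* Define
$$f_{ve}(x)=\bigvee\{a_e(r-1): e_r=e,\ x\not\preceq a_v(r)\}.\tag{4}$$
A map that is $\bot$ on the elements below a fixed element and constant elsewhere preserves joins. So does a pointwise join of such maps. Hence (4) defines a sheaf.

Write $\mathbf a(k)=(a_v(k))_{v\in V}$, and evaluate (4) at $x=a_v(k)$. Indices $r\le k$ do not contribute. Every $r\ge k+2$ with $e_r=e$ contributes, since $v\in\{v_{r-1},v_r\}$. The index $k+1$ contributes exactly when $e=e_{k+1}$ and $v=v_{k+1}$. Therefore $\mathbf a(k)$ agrees across every edge other than $e_{k+1}$. With $j=v_k$, $i=v_{k+1}$ and $e=e_{k+1}$,
$$f_{je}(a_j(k))\preceq a_e(k+1)\prec a_e(k)=f_{ie}(a_i(k)).\tag{5}$$
If $k\ge1$, then $a_j(k-1)\succ a_j(k+1)$, so also
$$f_{je}(a_j(k-1))\succeq a_e(k).\tag{6}$$

First, every section $\mathbf y$ lies below every $\mathbf a(k)$. This is clear for $k=0$. If $\mathbf y\preceq\mathbf a(k)$, then (5) gives $f_{ie}(y_i)=f_{je}(y_j)\prec a_e(k)$. So the index $k+1$ does not contribute to $f_{ie}(y_i)$, which means $y_i\preceq a_i(k+1)$. Hence $\mathbf y\preceq\mathbf a(k+1)$.

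Second, $\mathbf x[t]\succeq\mathbf a(k)$ whenever $t<t_{k+1}$. We induct on $t$, for all $k$ together; the case $t=0$ is clear. By (1), it suffices that each message arriving at time $t$ lies above the image of its receiver's component of $\mathbf a(k)$. For every directed edge except $j\to i$, this follows from the induction hypothesis and the agreement of $\mathbf a(k)$, or from (5).

A delivery $(j,i,s,t)$ with $t<t_{k+1}$ has $s<t_k$, by (3). Then $k\ge1$ and $\mathbf x[s]\succeq\mathbf a(k-1)$. By (6), its message lies above $a_e(k)=f_{ie}(a_i(k))$, as required.

Since $\mathbf a(k)\not\preceq\mathbf a(k+1)$, no $\mathbf x[t]$ with $t<t_{k+1}$ is a section. ∎

### C. Gossip and admissible walks

**Theorem 1 (Main Theorem).** *Fix a finite network, complete lattices as stalks, and a schedule.*

*(a) Over all join-preserving restriction maps and all initial states,*
$$\sup T=\Lambda(h).$$
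*If the heights are finite, the supremum is attained with $\mathbf x[0]=\top$.*

*(b) Suppose the schedule is live. Then $T<\infty$ for all restriction maps and initial states if and only if, for every edge $ij$, at least one of $\mathcal F(i)$, $\mathcal F(j)$, $\mathcal F(ij)$ satisfies the DCC.*

*Proof.* (a) An admissible walk has sequences as in Lemma 4, so $\sup T\ge\Lambda(h)$. With finite heights there are finitely many admissible walks, and one of them attains $\Lambda(h)$.

Conversely, suppose $\mathbf x[t]$ is not a section. Choose $e=ji$ with $f_{ie}(x_i[t])\not\preceq f_{je}(x_j[t])$. Let $\mathcal D'$ consist of the deliveries of $\mathcal D$ arriving by time $t$, together with $(j,i,t,t+1)$. The two flows agree through time $t$, so the added delivery is effective. Lemmas 3 and 2 give an admissible walk of transit time $t+1$ under $\mathcal D'$. Its transit time under $\mathcal D$ exceeds $t$, since the schedules have the same arrivals through time $t$. Thus $t<\Lambda(h)$, which proves $T\le\Lambda(h)$.

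(b) If all three stalks at some edge $ij$ fail the DCC, apply Lemma 4 to the infinite walk $i,j,i,j,\dots$. Since $t_k\ge k$, we get $T=\infty$.

Conversely, suppose $T=\infty$. By liveness and Lemma 1(ii), an eventually constant flow ends at a section. So some directed edge $j\to i$ carries effective deliveries with infinitely many distinct arrival times. Choose one for each such time. Their messages are comparable, being images of the decreasing sequence $x_j$. By Lemma 1(ii), a message lying above one that arrived earlier is not effective. The messages therefore decrease strictly, and $x_j$ takes infinitely many values. Also $x_i$ drops at each arrival. All three stalks fail the DCC. ∎

For finite stalks and a live firing sequence, (b) shows that a constant solution is a section, and Lemma 1 gives the converse. This recovers the main theorem of [3].

For finite heights, a linear program estimates the synchronous answer. Put
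$$\beta(h)=\max\Big\{\sum_e z_e:\ 0\le z_e\le h_e,\ \sum_{e\ni v}z_e\le2h_v\Big\}.$$

**Corollary 1.** *The synchronous worst case is $\ell(h)$. If $G$ is connected and the heights are finite, with $h_v\ge\deg v$ and $h_e\ge2$, then*
$$\beta(h)-6|E|\le\ell(h)\le\beta(h)+1.$$

*Proof.* Synchronously, $t_k=k$. In an admissible walk, every departure except the first follows an arrival. So the crossing numbers, with the first step omitted, are feasible for $\beta(h)$.

For the lower bound, take an optimal $z$. At each vertex $v$ in turn, lower the incident weights until their sum is at most $2(h_v-\deg v)$. This costs at most $4|E|$ in total. Replace each $z_e$ by $\max\{2,2\lfloor z_e/2\rfloor\}$. The result is feasible, and the further loss is at most $2|E|$. The multigraph with these positive even multiplicities has an Euler circuit, which is an admissible walk. ∎

### D. Other protocols

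Agents might try to reach $\mathbf x^*$ sooner by exchanging other information. Fix a firing sequence. In a *$B$-bit protocol*, the network, the stalks and the whole firing sequence are public. Agent $i$ privately knows $x_i[0]$ and its own maps $f_{ie}$. At time $s$, each $i\in\tau_s$ broadcasts $B$ bits, computed from its private data, shared randomness and earlier broadcasts. Computation is unrestricted. The protocol *succeeds at time $t$* if every $i$ outputs $x_i^*$ using the broadcasts made before $t$.

With finite stalks, gossip is such a protocol, with $B_0=\max_i\sum_{e\ni i}\lceil\log_2|\mathcal F(e)|\rceil$ bits. It always succeeds at time $\Lambda(h)$, when that is finite.

**Theorem 2.** *Fix a network, a firing sequence and integers $h_c\ge1$. Let $0\le t<\Lambda(h-1)$ and $N\ge2$ be integers. There are stalks of heights at most $h_c$, each with at most $N^{t+3}$ elements, with the following property. For every $B$-bit protocol there are restriction maps on which, from $\mathbf x[0]=\top$, it succeeds at time $t$ with probability at most*
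$$\frac1N+t\eta,\qquad \eta=\sqrt{\frac{t(nB+\ln N)}{2N}}.$$
*This holds even if every agent hears every broadcast.*

For fixed $n$ and $t$, a constant success probability thus requires $B=\Omega(N)$, whereas $B_0=O(\log N)$.

*Proof.* Take an $(h-1)$-admissible walk $(v_0,\dots,v_q)$, truncated so that $t_{q-1}\le t<t_q$. Then $q\le t+1$.

Let $[N]=\{1,\dots,N\}$. For $0\le k\le q$, give agent $v_k$ a table $\pi_k:[N]^k\to[N]$. Starting from the empty word $w_0$, define letters and words by $b_{k+1}=\pi_k(w_k)$ and $w_{k+1}=w_kb_{k+1}$.

*The sheaf.* Define sets of lengths
$$I_e=\{0\}\cup\{k:e_k=e\},\qquad I_v=\{k+1:0\le k\le q,\ v_k=v\},$$
and add $0$ to $I_v$ if $v\ne v_0$. A word *obeys* $v$ if, whenever $v_k=v$, its letter in position $k+1$ (if any) is $\pi_k$ of its first $k$ letters.

Let $\mathcal F(e)$ consist of the words with length in $I_e$. Let $\mathcal F(v)$ consist of the words that obey $v$ and have length in $I_v$. Place each word below its prefixes, and adjoin $\bot$. The top is $w_1$ at $v_0$ and the empty word elsewhere. The join of two words is their longest common prefix of an allowed length.

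Each stalk is thus a lattice with at most $N^{t+3}$ elements. Its height $|I_c|$ is one more than the load, so it is at most $h_c$. Blanking the letters dictated by the tables of $v$ identifies $\mathcal F(v)$ with a lattice that does not depend on the tables. That lattice is the public stalk.

Let $f_{ve}$ fix $\bot$ and send a word to its longest prefix with length in $I_e$. On the public stalk, this map depends only on the tables of $v$.

To see that it preserves joins, let $u,u'\in\mathcal F(v)$ be words, and let $k\in I_e$ be largest such that they have a common prefix of length $k$. This prefix is $f_{ve}(u)\vee f_{ve}(u')$, so it suffices to show that $u\vee u'$ has length at least $k$. That is clear if $k=0$, or if $v_{k-1}=v$, since then $k\in I_v$. Otherwise $v_k=v$ and $k\notin I_v$. Both words are then longer than $k$, and obedience makes them agree through position $k+1\in I_v$.

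*The greatest section.* The prefixes of $w_{q+1}$ of lengths $\max I_v$ form a section, because $\max I_v\ge\max I_e$ for $v\in e$.

Moreover, every section $\mathbf y$ has $y_{v_k}\preceq w_{k+1}$. This holds for $k=0$. If $y_{v_{k-1}}\preceq w_k$, agreement on $e_k$ forces $y_{v_k}$ to be $\bot$ or to begin with $w_k$. In the second case it is longer than $k$, so by obedience it begins with $w_{k+1}$.

Hence $x^*_{v_q}=w_{q+1}$, and success requires $v_q$ to determine $b_q$.

*The information bound.* Choose all table entries independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic protocol in which agents know their own tables. Let $Z_k$ consist of $w_k$ and all broadcasts before $t_k$. Let $\delta_k$ be the expected total variation distance from uniform of the law of $b_{k+1}$ given $Z_k$. Then $\delta_0=0$.

Specifying a value of $Z_k$ imposes a separate condition on each agent's tables. So the agents' tables remain independent given $Z_k$. Revealing further broadcasts in chronological order preserves this independence, and each broadcast changes only the law of its sender's tables.

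Let $k\le q-2$. Let $R$ consist of $Z_k$ and the broadcasts of agents other than $v_k$ at times $t_k,\dots,t_{k+1}-1$. By (3), $v_k$ fires only at the last of these times. Hence $b_{k+1}$ has the same law given $R$ as given $Z_k$. Passing from $R$ to $Z_{k+1}$ reveals $b_{k+1}$ and one broadcast of $v_k$. This leaves the law of $\pi_{k+1}$ unchanged, since $v_{k+1}\ne v_k$.

Let $d(R,b)\in[0,1]$ be the distance from uniform of the law of $\pi_{k+1}(w_kb)$ given $R$. The preceding paragraph gives
$$\delta_{k+1}=\mathbb E\,d(R,b_{k+1})\le\delta_k+\mathbb E\,\frac1N\sum_{b\in[N]}d(R,b).$$
Pinsker's inequality bounds twice the squared total variation distance by the relative entropy, in nats. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore
$$2\,\mathbb E\sum_b d(R,b)^2\le I(\pi_{k+1};R)\le H(R)\le t(nB+\ln N).$$
By Cauchy–Schwarz, $\delta_{k+1}\le\delta_k+\eta$. Thus $\delta_{q-1}\le t\eta$.

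Finally, $v_{q-1}$ is silent at times $t_{q-1},\dots,t-1$. Given $Z_{q-1}$, the letter $b_q$ is therefore independent of everything $v_q$ knows at time $t$. It is guessed with probability at most $1/N+\delta_{q-1}$. ∎

The shift from $h$ to $h-1$ is necessary, because a protocol can guess where $\mathbf x^*$ equals $\bot$.

**Proposition 1.** *Let $G$ be connected with diameter $D$, and let the stalks be finite with positive heights. Under synchronous firing, a deterministic protocol with $B=2^{n+|E|}(B_0+1)$, in which only neighbors hear a broadcast, succeeds at time $\ell(h-1)+D+1$.*

*Proof.* Run one copy of gossip for each set $Z$ of cells. In that copy, a vertex $v\in Z$ starts at $\bot$. Any other vertex starts at the meet of $x_v[0]$ and the elements $f_{ve}^+(\bot)$ with $v\in e\in Z$.

For $Z=\{c:x_c^*=\bot\}$, the initial state lies between $\mathbf x^*$ and $\mathbf x[0]$, so the limit is $\mathbf x^*$. No effective delivery enters a vertex of $Z$ or crosses an edge of $Z$. By the last clause of Lemma 2, the walk found in the proof of Theorem 1(a) is $(h-1)$-admissible. This copy therefore settles by time $\ell(h-1)$.

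Stop all copies at that time. One round tests agreement on each edge, and $D$ more tell every agent which copies are sections. The join of those copies is $\mathbf x^*$. ∎

### E. Random firing

Now let each $\tau_t$ be a single vertex, chosen uniformly and independently. Let $\bar T$ be the supremum of $\mathbb E T$ over restriction maps and initial states. Let $\nu$ be the size of a maximum matching of $G$.

**Theorem 3.** *Suppose $1\le h_{\min}\le h_c\le h_{\max}<\infty$ for all cells, and write $\ell=\ell(h)$. Then*
$$\max\{\ell,\ln(\nu+1)\}\le\frac{\bar T}{n}\le\Big(14+\frac{60\ln(h_{\max}+1)}{h_{\min}}\Big)\ell+2\ln(4\nu).$$
*If all heights are equal, the coefficient of $\ell$ can be taken to be $56$. In all cases, also $\bar T/n\le\beta(h)+n$.*

With Corollary 1, the last bound gives $\bar T\sim n\ell$ on a fixed connected network as all heights grow.

*Proof.* *Lower bounds.* A fixed walk of length $\ell$ has mean transit time $n\ell$, so Lemma 4 gives $\bar T\ge n\ell$.

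Next, on each edge $e=ji$ of a maximum matching, let $f_{ie}$ send every element other than $\bot$ to $\top$. Let all other maps be constantly $\bot$. The flow from $\top$ cannot settle until all $\nu$ vertices $j$ have fired. This takes mean time $n\sum_{r\le\nu}1/r\ge n\ln(\nu+1)$.

*Reduction to a fixed family of walks.* Fix the maps and $\mathbf x[0]$. Build a reference run $\mathbf y[\cdot]$ from $\mathbf x[0]$ by making one effective delivery $(j_\alpha,i_\alpha,\alpha-1,\alpha)$ at each time $\alpha$, until $\mathbf x^*$ is reached. Call these deliveries *events*. They form a serial list, so Lemma 2 applies to them.

A *cascade* is an increasing sequence of events in which each receiver is the next sender. Its walk is admissible. We claim that, under any firing sequence, $T$ is at most the largest transit time of the walk of a cascade.

Let $g_\alpha\in\mathcal F(i_\alpha)$ be the residual of the message of event $\alpha$. Then $y_v[\alpha]$ is the meet of $x_v[0]$ and the $g_\gamma$ with $\gamma\le\alpha$ and $i_\gamma=v$. Let $\theta_\alpha$ be the largest transit time of a cascade ending with $\alpha$; we may assume these are finite.

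By induction, $x_{i_\alpha}[\theta_\alpha]\preceq g_\alpha$. Indeed, $j_\alpha$ fires at time $\theta_\alpha-1$, which is at least $\theta_\gamma$ for every earlier event $\gamma$ into $j_\alpha$. Its state at that time is therefore below $y_{j_\alpha}[\alpha-1]$, which gives the inductive step. At time $\max_\alpha\theta_\alpha$ the flow is below $\mathbf x^*$, proving the claim.

The transit time of a cascade is the number of firings needed for its word of senders to appear as a subsequence of $\tau_0\tau_1\cdots$. We now embed all these words in a small family of short words.

*Short words.* Fix a vertex cover $U$ with $|U|\le2\nu$. Given a cascade, delete its last event if its last receiver is not in $U$. What remains follows a walk $W$, possibly trivial, ending at some $u\in U$.

Insert detours $i,j,i$ along edges of $W$ for as long as admissibility allows. The resulting walk has length at most $\ell$. Let $C$ consist of its vertices $v$ of load $h_v$ and its edges $e$ of load at least $h_e-1$. Since no further detour is possible, every edge of $W$ lies in $C$ or has an endpoint in $C$. An edge in $C$ has positive load, so its height is at most twice its load. Hence
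$$\sum_{c\in C}h_c\le3\ell,\qquad |C|\le3\ell/h_{\min}.$$

Define a word $\omega(C,u)$ as follows. First list the vertices of $C$ in a fixed order. Then, for each event $\alpha$ of the reference run whose receiver or edge lies in $C$, in order, write the pair $j_\alpha i_\alpha$. End with $u$. By Lemma 2, the length is at most $3\ell+6\ell+1\le10\ell$.

The senders of the cascade form a subsequence of $\omega(C,u)$. For a retained event whose pair was written, use the first letter of that pair. Any other retained event has its sender in $C$. For it, use the second letter of the pair of the preceding event of the cascade, or the initial list if there is no preceding event. For the deleted event, use the final $u$.

*Counting the words.* Form a digraph on the cells. Each edge points to its two endpoints, and each vertex points to the edges over which it receives events. Out-degrees are at most $d=h_{\max}+1\ge2$.

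Read backwards from $u$, the walk $W$ is a directed walk in this digraph. It passes through all of $C$, with gaps of at most four arcs. So $C\cup\{u\}$ is spanned by a tree rooted at $u$ whose links are directed walks of length at most four.

A depth-first traversal describes this tree in at most $2|C|$ moves. Each move, including retreat, has at most $1+d+\dots+d^4\le d^5$ possibilities, and short descriptions can be padded with retreats. Recording also $u$ and whether $u\in C$, we find that the number of words needed is
$$M\le4\nu\,d^{30\ell/h_{\min}}.$$

The waiting time for one word is a sum of at most $10\ell$ independent geometric variables $X$ of mean $n$. If $e^{-\lambda}=1-1/(2n)$, then $\mathbb Ee^{\lambda X}=2$ and $\lambda\ge1/(2n)$. Thus $\mathbb Ee^{\lambda T}\le M2^{10\ell}$. Jensen's inequality gives $\mathbb ET\le2n(\ln M+7\ell)$, which is the stated bound. For equal heights, use $\ln(h+1)\le h\ln2$.

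*The bound by $\beta$.* From each firing that changes the state, select one effective delivery. These form a serial list. By Lemma 1(ii), $x_v$ must change between two such firings of $v$, so $v$ sends at most $h_v+1$ of the selected deliveries. Discard the first one from each sender. By Lemma 2, the remaining crossing numbers are feasible for $\beta(h)$.

So at most $\beta(h)+n$ firings change the state. Until the flow settles, each step changes it with conditional probability at least $1/n$. ∎

## V. Semantics

### A. Kripke frames

A *frame* consists of a finite nonempty set $S$ and a relation $\mathcal K_i\subseteq S\times S$ for each agent. Its *semantic sheaf* [3] has all stalks equal to $2^S$. Agent $i$ uses the same restriction map on all of its edges:
$$\mathcal K_i^\exists(\sigma)=\{p':(p,p')\in\mathcal K_i\text{ for some }p\in\sigma\}.$$
If $\mathcal K_i$ is an equivalence relation, the residual sends $\sigma$ to the union of the classes contained in $\sigma$.

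### B. Semantic settling time

Because each agent uses a single map, the exclusion of an element of $S$ spreads along the fastest route. Let $A(u,v,r)$ be the least transit time of a walk from $u$ to $v$ when (3) is started at $t_0=r$. This is nondecreasing in $r$, and $A(u,u,r)=r$.

An *itinerary* with $k$ legs is any sequence of vertices $u_0,\dots,u_k$. Its *duration* is $r_k$, where $r_0=0$ and $r_p=A(u_{p-1},u_p,r_{p-1})$.

**Theorem 4.** *Fix a connected network, a finite nonempty set $S$, and a schedule. Over all frames on $S$ and all initial states, the largest settling time of the semantic sheaf equals the largest duration of an itinerary with $|S|$ legs. It is attained by equivalence relations. Synchronously, it equals $|S|D$, where $D$ is the diameter.*

*Proof.* Write $y_i[t]=\mathcal K_i^\exists(x_i[t])$. By Lemma 1(ii),
$$p\notin y_u[r]\ \text{ and }\ p\in y_v[t]\quad\Longrightarrow\quad t<A(u,v,r).\tag{7}$$
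If $p\in S$ is ever missing from some $y_i$, let $\rho(p)$ be the first such time and $u(p)$ an agent missing it then.

Suppose $\rho(p)>0$. An effective delivery then reaches $u(p)$ at time $\rho(p)$. Its message omits some $p'\in y_{u(p)}[\rho(p)-1]$. Hence, by (7),
$$\rho(p')<\rho(p)\le A\big(u(p'),u(p),\rho(p')\big).$$
Repeating this produces distinct elements of $S$ and ends at one with $\rho=0$. So some itinerary with at most $|S|-1$ legs ends at $u(p)$ and has duration at least $\rho(p)$. This is also true when $\rho(p)=0$.

If $\mathbf x[t]$ is not a section, there are $p$ and $v$ with $\rho(p)\le t$ and $p\in y_v[t]$. Append $v$ to the itinerary for $p$, and pad it to $|S|$ legs by repeating $v$. By (7), its duration exceeds $t$. This proves the upper bound.

For the lower bound, take an itinerary with $|S|$ legs and remove consecutive repetitions, leaving $u_0,\dots,u_k$ with the same duration. We may assume $k\ge1$. Label $S$ by $1,\dots,|S|$. For $1\le p<k$, make $\{p,p+1\}$ a class of agent $u_p$. The pairs given to any one agent are disjoint. Let all other classes be singletons.

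Start $u_0$ at $S\setminus\{1\}$ and all other agents at $S$. Since $u_0\ne u_1$, each $x_i[0]$ is a union of classes of $i$. This remains true, so $y_i=x_i$ throughout. A delivery deletes the classes not contained in its message.

Put $c(p,v)=A(u_{p-1},v,r_{p-1})$ for $1\le p\le k$. We claim that $p\notin x_v[t]$ implies $t\ge c(p,v)$. This holds at $t=0$. Suppose a delivery $(j,v,s,t)$ deletes $p$. Some $p'$ in the same class of $v$ is missing from $x_j[s]$. By induction $s\ge c(p',j)$, so $t\ge c(p',v)$. If $p'\ne p$, then $\{p,p'\}=\{b,b+1\}$ and $v=u_b$ for some $b$, and $c(b,u_b)=r_b=c(b+1,u_b)$. The claim follows.

At a section of this run, all agents hold the same set. It omits $1$ and is a union of classes for each agent, so it omits $k$. Therefore $T\ge c(k,u_k)=r_k$.

Synchronously, each leg takes at most $D$ steps. Equality holds for an itinerary that alternates between two vertices at distance $D$. ∎

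## VI. Examples

### A. Equal heights

Let all stalks have the same finite height $h\ge1$, and let firing be synchronous. Summing the vertex heights gives the bound $nh$ on every network. Theorem 1 shows when this is accurate.

- If $G$ has a Hamiltonian cycle, going round it $h$ times gives $\ell(h)=nh$.
- On a path, $\ell(h)=(n-1)h$. The edge loads give the upper bound. It is attained by an Euler trail, started at an end, of the path with every edge repeated $h$ times.
- On a star, $\ell(h)\le2h+1$ whatever the number of leaves, since a walk arrives at the center at most $h$ times.

Theorem 2 shows that a small diameter need not help any protocol. On the complete graph with $n\ge3$, for suitable large stalks of height at most two, every protocol with polylogarithmic messages and constant success probability needs at least $n$ rounds.

### B. Unequal heights

Suppose agents hold data in arbitrary complete lattices, such as $[-\infty,\infty]^d$, and communicate through finite edge stalks. Theorem 1(b) gives termination under every live schedule. No chain condition at the vertices or preservation of decreasing limits is needed. Synchronously, at most $\sum_e h_e$ rounds are required.

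Finally, if $h_v=1$ at all vertices and $h_e\ge2$ on all edges, then $\ell(h)$ is the number of vertices in a longest path of $G$. Indeed, the vertices $v_1,\dots,v_q$ of an admissible walk are distinct, and any path $v_1,\dots,v_q$ with $q\ge2$ can be preceded by $v_0=v_2$. Computing the exact worst case is therefore NP-hard, although Corollary 1 estimates it efficiently for large heights.
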